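# A note on the limits of direct estimation of the effective dose curve in quantal bioassay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette, Neumeyer and Pilz (2005) estimate the effective dose curve directly, as the distribution function of the values of a linear smoother. We determine how well this approach can recover the whole curve. For regular designs and increasing dose response curves with Hölder smoothness $\beta>1$ and slope at least $b\in[0,1/8]$, we find the exact order of the minimax integrated $q$th power error. We do so both among all estimators and among all direct estimators built from a linear smoother and a nonnegative kernel. The two orders separate if and only if $q>1$ and $b=o(n^{-(\beta-1)/(2\beta+1)})$. Inverting an isotonized local polynomial estimate is rate optimal throughout. For $\beta=q=2$ and $b=0$ the optimal order is $n^{-1/2}$, whereas the best direct estimator achieves $n^{-3/7}$. For the estimator of Dette et al. the latter bound persists if an oracle chooses its two bandwidths after seeing the data.

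AMS Subject Classification: 62G08, 62C20, 62P10

Keywords and Phrases: Binary response model, effective dose, minimax lower bound, monotone rearrangement, isotonic regression

## 1 Introduction

In a quantal bioassay one observes independent responses

$$Y_i\sim Bin(1,p(x_i)),\qquad i=1,\dots,n, \tag{1.1}$$

at doses $x_i\in[0,1]$, where $p$ is continuous and strictly increasing. With $\lambda$ denoting Lebesgue measure, put

$$Q_p(\alpha)=\lambda\{x\in[0,1]:p(x)\le\alpha\}. \tag{1.2}$$

For $\alpha\in[p(0),p(1)]$ this is the effective dose $\mathrm{ED}_\alpha=p^{-1}(\alpha)$.

A smooth estimate $\hat p$, such as the kernel estimate of Müller and Schmitt (1988), can be turned into an estimate of $Q_p$ in two ways. The indirect way is to isotonize $\hat p$ [see Mammen (1991)] and invert the result. The direct way, due to Dette, Neumeyer and Pilz (2005), is to substitute $\hat p$ into a smoothed version of (1.2). These authors proved asymptotic normality at each level where the slope is positive, with the same first order behaviour as indirect estimation. They recommend the direct method for the whole curve, and it can be combined with any conventional smoother.

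The direct method is a monotone rearrangement, and much has since been learned about this operation. It never increases the $L_q$ error of an estimate of $p$ itself [Chernozhukov, Fernández-Val and Galichon (2009)], and further limit laws at points of positive slope are given by Anevski and Fougères (2019). Flat stretches are known to be unfavourable. Jankowski and Wellner (2009) observed this for discrete distributions. Dette, Kroll and Volgushev (2026) showed that the rearranged histogram of a uniform sample has a displacement of the size of the histogram's standard deviation. These results concern particular initial estimates, so they leave open whether a better smoother would remove the defect.

On the minimax side, Kieffer and Rohde (2025) treat monotone binary regression with slope of small order $b$ and no higher smoothness. They obtain the pointwise and $L_1$ rates for $p$, and the scale $(nb^2)^{-1/3}$ of the inverse isotonic process. Okuno and Imaizumi (2024) study the inverse risk for bi-Lipschitz planar maps. Since $Q_p$ is the quantile function of the tolerance distribution, our loss is of Wasserstein type. For directly observed samples, Niles-Weed and Berthet (2022) showed that Wasserstein rates depend on whether the density is bounded below. We are not aware of corresponding rates for $q>1$ and small slopes in model (1.1), or of a lower bound specific to the class of rearranged linear smoothers.

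This note provides both. Section 2 gives the minimax rate for the effective dose curve over Hölder classes, which has an elbow at $q=3/2$ when small slopes are allowed. It then gives the exact best rate of direct estimation. The direct method is optimal down to a critical slope, and below that slope, for every $q>1$, no choice of linear smoother makes it optimal. Section 3 specializes to integrated squared error, and the proofs are in the appendix.

## 2 Optimal rates for the effective dose curve

We assume that $i/n=\int_0^{x_i}f(t)\,dt$ for a positive Lipschitz density $f$ on $[0,1]$. Fix $\beta>1$, $L>0$ and $q\ge1$, and let $k=\lceil\beta\rceil-1$. For $0\le b\le1/8$ let $\mathcal P_b$ be the class of strictly increasing functions $p:[0,1]\to[0,1]$ with

$$p'\ge b,\qquad [p]_\beta:=\sup_{x\ne y}\frac{|p^{(k)}(x)-p^{(k)}(y)|}{|x-y|^{\beta-k}}\le L .$$

The bound $b$ may depend on $n$. The loss and the risk of an estimator $\hat Q$ are

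$$\ell(\hat Q,p)=\int_{p(0)}^{p(1)}|\hat Q(\alpha)-Q_p(\alpha)|^q\,d\alpha,\qquad R(\hat Q,p)=E_p\,\ell(\hat Q,p).$$

Let $\hat p$ be the local polynomial estimate of degree $k$ with kernel $K_r$ and bandwidth $h_r$. For $\beta=2$ it is the local linear estimate. The kernels $K_r$ and $K_d$ are symmetric probability densities supported in $[-1,1]$, and $K_r$ is Lipschitz on $\mathbb R$. The estimator of Dette et al. (2005) is

$$\hat p_I^{-1}(\alpha)=\frac1{Nh_d}\sum_{i=1}^N\int_{-\infty}^\alpha K_d\Big(\frac{\hat p(i/N)-u}{h_d}\Big)du. \tag{2.1}$$

Its indirect competitor is

$$\tilde Q(\alpha)=\text{the largest minimizer of }\ v\mapsto\int_0^v\{\hat p(x)-\alpha\}\,dx\ \text{ on }[0,1]. \tag{2.2}$$

This is the generalized inverse of the isotonic regression of $\hat p$ [see Groeneboom and Jongbloed (2014), Chapter 3].

We use the notation

$$\sigma(t)=(nt)^{-1/2},\quad h_*=n^{-1/(2\beta+1)},\quad b_*=h_*^{\beta-1},\quad \gamma=\beta+q-1,\quad T=\min\{1,(nb^2)^{-1/3}\},$$

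and define

$$\rho_n(b)=\begin{cases}h_*^{\beta q}\,b^{1-q}&\text{if } b\ge b_*,\\ h_*^{\gamma}&\text{if } b<b_*,\ q\le3/2,\\ n^{-1/2}\,T^{\,q-3/2}&\text{if } b<b_*,\ q>3/2.\end{cases} \tag{2.3}$$

All theorems hold for $n\ge n_0$. The number $n_0$ and the positive constants $c,C$ depend only on $\beta,L,q,f$ and $K_r$. In particular they do not depend on $b$.

**Theorem 2.1.** *If $h_r=h_*$, then for all $b\in[0,1/8]$*

$$c\,\rho_n(b)\le\inf_{\hat Q}\sup_{p\in\mathcal P_b}R(\hat Q,p)\le\sup_{p\in\mathcal P_b}R(\tilde Q,p)\le C\rho_n(b),$$

*where the infimum is over all estimators. The lower bound also holds if the doses in $[0,1]$ are chosen sequentially.*

Thus one estimator is optimal for all $q$ and $b$, and there is no logarithmic factor at $q=3/2$. For $q\ge3/2$ and $b=0$ the rate is $n^{-1/2}$, however large $\beta$ is.

We call an estimator *direct* if it has the form

$$\hat Q_\mu(\alpha)=\mu\Big\{(w_0,w)\in\mathbb R\times\mathbb R^n:\ w_0+\sum_{i=1}^nw_iY_i\le\alpha\Big\} \tag{2.4}$$

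for a probability measure $\mu$ that does not depend on the responses. The estimator (2.1) with nonrandom bandwidths is of this form. Its $w$ is the weight vector of $\hat p$ at a uniformly chosen grid point, and $-w_0/h_d$ has density $K_d$. The same is true if $\hat p$ is replaced by a kernel estimate of any order, a series estimate or a smoothing spline, with nonrandom tuning parameters that may vary with the dose. No locality or consistency is required in (2.4).

For $b\ge b_*$ put $h_b=h_*$ and $\delta_n(b)=\rho_n(b)$. For $b<b_*$ put

$$h_b=\min\big\{n^{-1/(2\gamma+1)},\ (n^qb^{2q-2})^{-1/(2\gamma+q)}\big\},\qquad\delta_n(b)=h_b^\gamma, \tag{2.5}$$

with $0^0=1$ and $1/0=\infty$. The following theorem is our main result.

**Theorem 2.2.** *For all $b\in[0,1/8]$,*

$$c\,\delta_n(b)\le\inf_\mu\sup_{p\in\mathcal P_b}R(\hat Q_\mu,p)\le C\delta_n(b).$$

*The upper bound is attained by (2.1) with $h_r=h_b$, $0<h_d\le\sigma(h_b)$ and $N\ge n$.*

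**Corollary 2.3.** *Let $b=b_n\in[0,1/8]$. The ratio of the best maximal risk of a direct estimator to the minimax risk over $\mathcal P_b$ tends to infinity if and only if $q>1$ and $b_n/b_*\to0$. For $b=0$ the two risks have the orders*

$$n^{-\gamma/(2\gamma+1)}\qquad\text{and}\qquad n^{-\min\{\gamma/(2\beta+1),\,1/2\}}.$$

In practice the bandwidths are computed from the data, and then (2.1) is no longer of the form (2.4). Over $\mathcal P_0$ this does not improve the order, even if the selection rule knows $p$.

**Theorem 2.4.** *Let $q>1$. There is a constant $C_1$ such that, for every nonrandom $N\ge n$,*

$$\sup_{p\in\mathcal P_0}E_p\Big[\inf_{C_1/n\le h_r\le1/2,\ \ 0<h_d\le1}\ell(\hat p_I^{-1},p)\Big]\ge c\,n^{-\gamma/(2\gamma+1)}.$$

**Remark 2.5.** The source of the gap can be described for $b=0$. Oscillations of $p$ on the scale $h_r$ are smoothed away, at a cost $h_r^\gamma$ for both estimators. On a long, nearly flat stretch, (2.1) mistakes the noise in $\hat p$ for variation of $p$, at a cost $(nh_r)^{-1/2}$. Isotonization averages over the entire stretch and pays only $n^{-1/2}$. Theorem 2.2 shows that the conflict between the two costs is present in every estimator (2.4).

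**Remark 2.6.** The lower bounds are not boundary effects. Their proofs use only infinitely differentiable curves with positive derivative and values in $[1/4,3/4]$, and only levels at a fixed positive distance from $p(0)$ and $p(1)$.

**Remark 2.7.** Theorems 2.2 and 2.4 do not cover kernels $K_d$ with negative values, or nonlinear initial estimates such as those with data-driven local bandwidths. Some restriction of the second kind is necessary, since substituting the isotonized $\hat p$ into (1.2) gives $\tilde Q$.

## 3 Integrated squared error

The case closest to Dette et al. (2005) is $\beta=q=2$. The exact orders of the best maximal risks are then as follows.

| Slope bound | All estimators | Direct estimators |
|---|---|---|
| $n^{-1/5}\le b\le1/8$ | $n^{-4/5}b^{-1}$ | $n^{-4/5}b^{-1}$ |
| $n^{-3/7}\le b\le n^{-1/5}$ | $n^{-2/3}b^{-1/3}$ | $(nb)^{-3/4}$ |
| $n^{-1/2}\le b\le n^{-3/7}$ | $n^{-2/3}b^{-1/3}$ | $n^{-3/7}$ |
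| $0\le b\le n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/7}$ |

The first row supports the recommendation of Dette et al. for all slopes down to the order $n^{-1/5}$. In the other rows their estimator, suitably tuned, remains the best of its kind, but the indirect estimator has the better rate. The difference also appears at a single fixed curve.

**Example 3.1.** Let $p(1/2)=1/2$ and otherwise

$$p(x)=\tfrac12+\operatorname{sign}(x-\tfrac12)\exp\big(-1/|x-\tfrac12|\big).$$

This curve is infinitely differentiable and strictly increasing. The limit theorem of Dette et al. applies at every level in $(p(0),p(1))$ except $1/2$. Compute both estimators from the same local linear estimate with $h_r=n^{-1/5}$. For $q=2$ and arbitrary nonrandom $h_d$ and $N$,

$$R(\tilde Q,p)\le Cn^{-1/2},\qquad R(\hat p_I^{-1},p)\ge c\,n^{-2/5}(\log n)^{-3}.$$

The first bound follows from Theorem 2.1, and the second is proved in Section 4.6.

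## 4 Appendix: proofs

Constants may change from line to line. We write $\|w\|$ for the Euclidean norm of a vector and $\|\cdot\|_s$ for $L_s$ norms. The function $p$ is continued by its boundary values outside $[0,1]$. Note that $\sigma(h_*)=h_*^\beta$, and that for $b<b_*$ we have $T\ge h_*$ and

$$\rho_n(b)=n^{-1/2}\max\{h_*^{q-3/2},\,T^{q-3/2}\}\ge h_*^\gamma .$$

### 4.1 Preliminaries

*The weights.* The empirical distribution function of the design is within $1/n$ of $\int_0^xf$. Integration by parts therefore gives, for $g$ of total variation $\mathrm{TV}(g)$,

$$\Big|\sum_{i}g(x_i)-n\int_0^1gf\Big|\le\mathrm{TV}(g). \tag{A.1}$$

Write $h=h_r$ and $U(u)=(1,u,\dots,u^k)^\top$. Then $\hat p(x)=\sum_iw_h(x,x_i)Y_i$, where

$$w_h(x,y)=\frac1{nh}U(0)^\top\Gamma^{-1}(UK_r)\Big(\frac{y-x}h\Big),\qquad\Gamma=\frac1{nh}\sum_i(UU^\top K_r)\Big(\frac{x_i-x}h\Big).$$

By (A.1), $\Gamma$ is within $C/(nh)$ of the integral of $(UU^\top K_r)(u)f(x+hu)$ over $\{u:x+hu\in[0,1]\}$. For $h\le1/2$ this set contains $[0,1]$ or $[-1,0]$. Hence $\Gamma^{-1}$ is uniformly bounded for $C_1/n\le h\le1/2$ if $C_1$ is large. In this range $w_h(x,y)$ vanishes for $|x-y|>h$ and is locally Lipschitz, with

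$$|w_h|\le\frac C{nh},\qquad|\partial_xw_h|+|\partial_yw_h|+|\partial_hw_h|\le\frac C{nh^2}. \tag{A.2}$$

The weights reproduce polynomials of degree $k$, and their absolute sum is bounded. The bias therefore satisfies

$$e(x):=|E\hat p(x)-p(x)|\le C\min\{h^\beta,\ p(x+h)-p(x-h)\}. \tag{A.3}$$

Let $Z=\hat p-E\hat p$. Hoeffding's inequality and (A.2) give $\|Z(x)\|_{2q}+h\|Z'(x)\|_{2q}\le C\sigma(h)$. For an interval $I\ni x_0$ of length at most $h$ we have $\sup_I|Z|\le|Z(x_0)|+\int_I|Z'|$, so

$$\big\|\sup\nolimits_I|Z|\big\|_{2q}\le C\sigma(h). \tag{A.4}$$

If $1/4\le p\le3/4$, then $\mathrm{Var}\,\hat p(x)\ge c\sigma^2(h)$, because at most $Cnh$ weights are nonzero and they sum to one. The Berry–Esseen theorem then gives, for every interval $I$,

$$P(\hat p(x)\in I)\le C\{|I|/\sigma(h)+\sigma(h)\}. \tag{A.5}$$

*Test functions.* Let $F$ have Lipschitz constant $\Lambda$ and vanish outside an interval $A\subset[p(0),p(1)]$. For any distribution function $\hat Q$, integration by parts and Hölder's inequality give

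$$\Big|\int F\,d\hat Q-\int_0^1F(p(x))\,dx\Big|\le\Lambda\,|A|^{1-1/q}\,\ell(\hat Q,p)^{1/q}. \tag{A.6}$$

*A family of curves.* For $0<\eta\le1/20$ choose a nondecreasing $C^\infty$ function $\psi_\eta$ that vanishes on $[\eta,1-\eta]$, with $0<\psi_\eta(1)=-\psi_\eta(0)\le1/16$ and $[\psi_\eta]_\beta\le L/2$. Fix a nonzero $C^\infty$ function $\varphi$ with compact support in $(0,1)$, $\int\varphi=0$ and $|\varphi'|\le1/2$.

For $m\in\mathbb N$ let $t=1/(2m)$ and $y_j=1/4+(j-1)t$. For $\omega\in\{-1,1\}^m$ define

$$\bar p(x)=\tfrac12+B(x-\tfrac12)+\psi_{1/20}(x),\qquad p_\omega(x)=\bar p(x)+a\sum_{j=1}^m\omega_j\,\varphi\Big(\frac{x-y_j}t\Big). \tag{A.7}$$

Choose $c_0>0$ so small that $[p_\omega-\bar p]_\beta\le L/4$ whenever $a\le c_0t^\beta$. If

$$0<a\le\min\{c_0t^\beta,\,Bt\},\qquad 2b\le B\le1/4, \tag{A.8}$$

then $\bar p$ and all $p_\omega$ lie in $\mathcal P_b$, have slope at least $B/2$, and take values in $[1/4,3/4]$.

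All these curves map $[y_j,y_j+t]$ onto the same interval $A_j$, on which $Q_{p_\omega}$ depends only on $\omega_j$. The union $A$ of the $A_j$ has length $B/2$. Computing the area between two graphs along either axis, we find

$$\int_{A_j}|Q_{p_\omega}-Q_{p_{\omega'}}|=2at\|\varphi\|_1\qquad\text{if }\omega_j\ne\omega_j'. \tag{A.9}$$

### 4.2 Proof of Theorem 2.1

*Lower bound.* We use Assouad's method [see Tsybakov (2009)]. Given $t_0\in[h_*,1]$, choose $t=1/(2m)\in[t_0/3,t_0]$, $a=\varepsilon\sigma(t_0)$ and $B=\max\{2b,a/t\}$. Since $\sigma(t_0)\le t_0^\beta$, condition (A.8) holds for a small constant $\varepsilon$.

Let $\omega^j$ be $\omega$ with its $j$th sign reversed, and let $n_j$ count the doses in $(y_j,y_j+t)$. For fixed or sequential designs, the chain rule bounds the Kullback–Leibler divergence of $P_\omega$ from $P_{\omega^j}$ by $Ca^2E_\omega n_j$. The average of this bound over $j$ is at most $Ca^2nt\le C\varepsilon^2$. By the inequalities of Pinsker and Jensen, the total variation distances $d_{\omega,j}$ between these measures have average at most $1/2$ if $\varepsilon$ is small.

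By (A.9) and the triangle inequality,

$$2^{-m}\sum_\omega E_\omega\int_A|\hat Q-Q_{p_\omega}|\ \ge\ at\|\varphi\|_1\,2^{-m}\sum_{\omega,j}(1-d_{\omega,j})\ \ge\ ca .$$

Hölder's inequality shows that the maximal risk is at least

$$ca^qB^{1-q}\ge c\,\sigma(t_0)\min\{t_0,\,\sigma(t_0)/b\}^{q-1}.$$

Take $t_0=h_*$. If $b<b_*$, take also $t_0=T$, for which $\sigma(T)/b\ge T$. This gives the bound $c\rho_n(b)$.

*Upper bound.* Let $h=h_*$. For $0\le u\le y<1$ define

$$\xi(u,y)=\sup_{y<v\le1}\Big(p(u)-\frac1{v-u}\int_u^v\hat p\Big)_+ .$$

We first prove that

$$\|\xi(u,y)\|_{2q}\le C\sigma(\max\{y-u,\,h\}). \tag{A.10}$$

For $x\ge u$ the function $(p(u)-E\hat p(x))_+$ is at most $e(x)$, and it vanishes outside the interval $J=\{x\in[u,1]:p(x)\le p(u)+Ch^\beta\}$. By the first bound in (A.3), the points within $h$ of an end of $J$ contribute at most $Ch^{\beta+1}$ to its integral. By the second bound, the other points contribute at most $Ch$ times the increase of $p$ over $J$, which is again at most $Ch^{\beta+1}$. Hence

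$$p(u)-\frac1{v-u}\int_u^vE\hat p\ \le\ Ch^\beta\min\Big\{1,\frac h{v-u}\Big\}\ \le\ C\sigma(\max\{v-u,\,h\}).$$

For the random part, (A.4) handles $v-u\le h$. For $t\ge h$ divide $[u,u+t]\cap[0,1]$ into blocks of length $h$. Within each residue class of block indices modulo 4, the integrals of $Z$ over the blocks are independent and centred, with $L_{2q}$ norms at most $Ch\sigma(h)$. The inequalities of Doob and Marcinkiewicz–Zygmund, with (A.4) for an incomplete block, give

$$\Big\|\sup_{u\le v\le\min\{u+t,1\}}\Big|\int_u^vZ\Big|\Big\|_{2q}\le Ch\sigma(h)\{(t/h)^{1/2}+(t/h)^{1/(2q)}\}\le Ct\sigma(t).$$

Summing over dyadic ranges of $v-u$, starting at $\max\{y-u,h\}$, proves (A.10).

For $x\le y$ let

$$H(x,y)=E\,\lambda\{\alpha:\ Q_p(\alpha)<x,\ \tilde Q(\alpha)>y\}.$$

If $Q_p(\alpha)<x$, then $\alpha<p(x)$. If $v=\tilde Q(\alpha)>y\ge u$, then $\int_u^v(\hat p-\alpha)\le0$ by minimality, and so $\alpha\ge p(u)-\xi(u,y)$. Therefore

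$$H(x,y)\le E\big(p(x)-p(u)+\xi(u,y)\big)_+\qquad\text{for every }u\in[0,y]. \tag{A.11}$$

We bound the contribution of $(\tilde Q-Q_p)_+$. The negative part is treated in the same way with both axes reversed.

For $q=1$ the contribution is at most $\int_0^1H(y,y)\,dy\le C\sigma(h)=C\rho_n(b)$. For $q>1$ we use the double integral representation familiar from one-dimensional transport [see Bobkov and Ledoux (2019)]. By Fubini's theorem,

$$E\int(\tilde Q-Q_p)_+^q\,d\alpha=q(q-1)\iint_{0<x<y<1}(y-x)^{q-2}H(x,y)\,dx\,dy. \tag{A.12}$$

Write $t=y-x$ and $z=(x+y)/2$, and note that $E(\xi-d)_+\le d^{1-2q}E\xi^{2q}$ for $d>0$.

Suppose that $b\ge b_*$. Taking $u=y$ in (A.11) gives

$$H(x,y)\le C\sigma(h)\min\big\{1,\ (\sigma(h)/(bt))^{2q-1}\big\}.$$

So (A.12) is at most $C\sigma(h)^qb^{1-q}=C\rho_n(b)$.

Suppose that $b<b_*$. We use a local scale of the kind introduced by Cator (2011). Let $r=r(z)$ be the largest number in $(0,\min\{z,1-z\}]$ with

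$$p(z+r)-p(z-r)\le\sigma(r), \tag{A.13}$$

and put $\bar r=\max\{r,h\}$. Since $2br\le\sigma(r)$, we have $h\le\bar r\le T$.

Taking $u=x$ in (A.11) gives $H\le C\sigma(\max\{t,h\})$. If $t\le2r$, taking $u=z-r$ gives $H\le C\sigma(r)$. Together these show that $H\le C\sigma(\bar r)$ for all $t$.

If $t>4\bar r$, then $r<\min\{z,1-z\}$, so equality holds in (A.13). For $u=z+r$ we then have $p(u)-p(x)\ge\sigma(\bar r)$ and $y-u\ge t/4$. Consequently

$$H(x,y)\le C\sigma(t)^{2q}\sigma(\bar r)^{1-2q}=C\sigma(\bar r)(\bar r/t)^q .$$

Integrating first over $t$, we conclude that (A.12) is at most

$$C\int_0^1\bar r(z)^{q-1}\sigma(\bar r(z))\,dz=Cn^{-1/2}\int_0^1\bar r(z)^{q-3/2}\,dz\le C\rho_n(b).\qquad\square$$

### 4.3 Proof of Theorem 2.2

Write $h=h_b$, $\sigma=\sigma(h)$ and $\tau=\min\{1,\sigma/b\}$. We always have $h\ge h_*$. For $b<b_*$, definition (2.5) is equivalent to

$$h^\gamma=\sigma\tau^{q-1}. \tag{A.14}$$

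*Upper bound.* The estimator (2.1) equals

$$\int_0^1\int I\{\hat p(\lceil Nx\rceil/N)-h_dv\le\alpha\}\,K_d(v)\,dv\,dx .$$

By (A.2), the quantity compared with $\alpha$ differs from $p(x)$ by at most $e(x)+W(x)$, where $W(x)=|Z(x)|+h_d+C/(Nh)$ and $\|W(x)\|_{2q}\le C\sigma$. Hence $|\hat p_I^{-1}-Q_p|\le D_1+D_2$, with

$$D_1(\alpha)=\lambda\{x:|p(x)-\alpha|\le2e(x)\},\qquad D_2(\alpha)=\lambda\{x:|p(x)-\alpha|\le2W(x)\}.$$

The inequalities of Minkowski and Markov give

$$\{ED_2^q(\alpha)\}^{1/q}\le C\int_0^1\min\Big\{1,\frac{\sigma^2}{(p(x)-\alpha)^2}\Big\}dx .$$

The right side is at most $C\tau$, and its integral over $\alpha$ is at most $C\sigma$. Thus $E\int D_2^q\le C\sigma\tau^{q-1}\le C\delta_n(b)$.

Next, $D_1\le Ch^\beta/b$ and $\int D_1\le Ch^\beta$, which settles the case $b\ge b_*$. For $b<b_*$ we use a standard maximal function argument [see Bojarski (1988)]. Put

$$J(x)=[p(x-h),p(x+h)]\cap[p(x)-h^\beta,p(x)+h^\beta],\qquad D_0(\alpha)=\lambda\{x:\alpha\in J(x)\}.$$

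Then $D_0\le2h$ and $\int D_0\le2h^\beta$. Moreover $p(x)\in J(x)$, and $e(x)\le C|J(x)|$ by (A.3). If $g\ge0$ has uncentred Hardy–Littlewood maximal function $g^*$, it follows that

$$\int D_1g=\int_0^1\int_{|\alpha-p(x)|\le2e(x)}g(\alpha)\,d\alpha\,dx\le C\int_0^1\int_{J(x)}g^*(\alpha)\,d\alpha\,dx=C\int D_0\,g^* .$$

The maximal operator is bounded on $L_s$ for $1<s\le\infty$. By duality, $\int D_1^q\le C\int D_0^q\le Ch^\gamma$.

*Lower bound.* Suppose that the bound fails. Then there are $b=b_n$ and $\mu=\mu_n$ such that, along a sequence $n\to\infty$,

$$R_n:=\sup_{p\in\mathcal P_b}R(\hat Q_\mu,p)=o(\delta_n(b)).$$

Theorem 2.1 forces $q>1$, $b<b_*$ for large $n$, and $h/h_*\to\infty$. Together with (A.14), this gives

$$h\to0,\qquad\sigma=o(h^\beta),\qquad b=o(h^{\beta-1}),\qquad\tau\ge h. \tag{A.15}$$

Put $X=w_0+\langle w,Y\rangle$, so that $\int F\,d\hat Q_\mu=\int F(X)\,d\mu$. We show that accuracy at staircase curves forces nearly all weight vectors to be short, and then that short weight vectors cannot resolve the curves (A.7).

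*Step 1. For every fixed $\eta\in(0,1/20]$ and all large $n$,*

$$\mu\{\|w\|\ge\sigma\}\le240\eta. \tag{A.16}$$

Choose a $C^\infty$ function $S$ on $\mathbb R$ with $S(u+1)=S(u)+1$, $S'\ge\eta$, and $S(u)=\eta u$ on $[0,1-\eta]$. For $M=\lceil1/(\eta\tau)\rceil$ and $\Delta\in[\sigma,2\sigma]$ let

$$p(x)=\tfrac12+\Delta S(Mx)+\psi_\eta(x).$$

Then $p'\ge\eta\Delta M\ge\sigma/\tau\ge b$. The supremum and the Hölder seminorm of the middle term are $O(\Delta M^\beta)=O(\sigma/h^\beta)=o(1)$. So for large $n$ the curve lies in $\mathcal P_b$ and has values in $[1/4,3/4]$.

Let $\chi$ be the trapezoidal function that equals 1 on $[\frac12,\frac12+M\Delta]$ and vanishes at distance $\Delta$ or more from this interval. Put

$$F(\alpha)=\chi(\alpha)\cos^2\{\pi(\alpha-\tfrac12)/\Delta\}.$$

Consider the $x\in[\eta,1-\eta]$ for which the fractional part of $Mx$ is at most $1-\eta$. They form a set of measure at least $1-3\eta$, and on it $F(p(x))\ge\cos^2(\pi\eta)\ge1-\eta$. Hence $\int_0^1F(p(x))\,dx\ge1-4\eta$.

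The expectation of the right side of (A.6) is at most $C(R_nM^{q-1}/\Delta)^{1/q}$. By (A.14) this tends to zero, uniformly in $\Delta$. For large $n$ we thus have $\int EF(X)\,d\mu\ge1-5\eta$, and so

$$\int E\sin^2\{\pi(X-\tfrac12)/\Delta\}\,d\mu\le5\eta. \tag{A.17}$$

Put $\nu=1/\Delta$ and $V(\nu)=\sum_j\sin^2(\pi\nu w_j)$. By independence,

$$|Ee^{2\pi i\nu X}|^2=\prod_j\big\{1-4p(x_j)(1-p(x_j))\sin^2(\pi\nu w_j)\big\}\le e^{-3V(\nu)/4}.$$

The integrand in (A.17) is therefore at least $\frac12(1-e^{-3V(\nu)/8})\ge\frac18\min\{1,V(\nu)\}$, and we obtain

$$\int\min\{1,V(\nu)\}\,d\mu\le40\eta\qquad\text{for all }\nu\in[1/(2\sigma),1/\sigma]. \tag{A.18}$$

A single $\nu$ would not suffice, since the weights could be multiples of the step height. We therefore average over $\nu$, as in the concentration bounds of Esseen (1966). Let $\|w\|\ge\sigma$.

If all $|w_j|\le\sigma/2$, then $V(\nu)\ge4\nu^2\|w\|^2\ge1$ throughout the range of $\nu$. Otherwise $\theta=\pi|w_j|/\sigma>\pi/2$ for some $j$, and the average of $\sin^2(\pi\nu w_j)$ over $\nu$ equals

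$$\frac12-\frac{\sin2\theta-\sin\theta}{2\theta}.$$

This is at least $1/2$ if $\theta\le\pi$, and at least $1/2-1/\pi>1/6$ if $\theta>\pi$. In all cases the average of $\min\{1,V(\nu)\}$ is at least $1/6$. So (A.18) implies (A.16).

*Step 2.* Fix $\kappa\in(0,1)$. In (A.7) choose $t=1/(2m)$ with $t/h\to\kappa$, $a=c_0t^\beta$ and $B=a/t$. By (A.15), condition (A.8) holds for large $n$, and

$$p_\omega(y_j+tu)=\bar p(y_j)+a\{u+\omega_j\varphi(u)\},\qquad0\le u\le1 .$$

For $s=\pm1$ the map $u\mapsto u+s\varphi(u)$ is an increasing diffeomorphism of $[0,1]$ other than the identity, so it does not preserve Lebesgue measure. Hence there are Lipschitz functions $G_s$, vanishing outside $(0,1)$ and bounded by 1 in absolute value, with

$$\int_0^1\{G_s(u+s\varphi(u))-G_s(u)\}\,du\ge c_1>0 .$$

These functions and $c_1$ depend only on $\varphi$. The function

$$F_\omega(\alpha)=\sum_jG_{\omega_j}\big(\{\alpha-\bar p(y_j)\}/a\big)$$

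vanishes outside $A$, is bounded by 1 in absolute value, and has Lipschitz constant at most $C/a$. It satisfies $\int_0^1\{F_\omega(p_\omega)-F_\omega(\bar p)\}\,dx\ge c_1/2$.

Couple the responses by putting $Y_i^\omega=I\{\zeta_i\le p_\omega(x_i)\}$ and $Y_i'=I\{\zeta_i\le\bar p(x_i)\}$, with independent uniform variables $\zeta_i$. Let $X^\omega$ and $X'$ be the corresponding values of $X$. Apply (A.6) to $F_\omega$ under both $p_\omega$ and $\bar p$. The expected errors are at most $C\{R_n/(at^{q-1})\}^{1/q}=o(1)$. Thus, uniformly in $\omega$,

$$\int E\{F_\omega(X^\omega)-F_\omega(X')\}\,d\mu\ge c_1/2-o(1). \tag{A.19}$$

On the other hand, $\mathrm{Var}(Y_i^\omega-Y_i')\le a$, and each interval $[y_j,y_j+t]$ contains at most $Cnt$ doses. Orthogonality of the signs and the Cauchy–Schwarz inequality give

$$2^{-m}\sum_\omega E(X^\omega-X')^2\le a^2\sum_j\Big\{\sum_iw_i\,\varphi\Big(\frac{x_i-y_j}t\Big)\Big\}^2+a\|w\|^2\le(Ca^2nt+a)\|w\|^2 .$$

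For $\|w\|<\sigma$, the integrand in (A.19), averaged over $\omega$, is therefore at most

$$C(t/h+\sigma^2/a)^{1/2}=C\sqrt\kappa+o(1).$$

For all other $w$ it is at most 2. By (A.16) we arrive at $c_1/2\le C\sqrt\kappa+480\eta$. The constants $c_1$ and $C$ do not depend on $\kappa$ or $\eta$, so this is a contradiction when both are small. $\square$

### 4.4 Proof of Corollary 2.3

If $q=1$, or along a subsequence on which $b/b_*$ is bounded away from zero, we have $h_b=O(h_*)$ and hence $\delta_n(b)=O(\rho_n(b))$.

If $q>1$ and $b/b_*\to0$, then (2.5) gives $h_b/h_*\to\infty$. This proves the claim for $q\le3/2$. In the notation of Section 4.3, (A.14) further gives $\tau/h\to\infty$, and therefore

$$T=\min\{1,\,h^{1/3}(\sigma/b)^{2/3}\}\le\tau .$$

For $q>3/2$ it follows that $\delta_n(b)/\rho_n(b)\ge(\tau/h)^{1/2}\to\infty$. The orders for $b=0$ are read off from (2.3) and (2.5). $\square$

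### 4.5 Proof of Theorem 2.4

We use curves that are nearly flat on one part of the dose range and oscillate on another. Let $h_0=n^{-1/(2\gamma+1)}$ and $\sigma_0=\sigma(h_0)=h_0^\gamma$. Constants $0<\kappa'<\kappa<1$ will be chosen below, $\kappa$ first.

In (A.7) take $t/h_0\to\kappa'$, $a=c_0t^\beta$ and $B=a/t$, and replace the term $B(x-\frac12)$ by

$$\int_{1/2}^x\{n^{-1}+(B-n^{-1})\vartheta(s)\}\,ds .$$

Here $\vartheta$ is a fixed $C^\infty$ function with values in $[0,1]$, equal to 0 on $[0,1/5]$ and to 1 on $[1/4,1]$. Since $B\to0$ and $nB\to\infty$, the curves lie in $\mathcal P_0$ and have values in $[1/4,3/4]$ for large $n$. Identity (A.9) is unchanged. On $[1/20,1/5]$ every $p_\omega$ is within $1/n$ of $\alpha_0=\bar p(1/5)$. The probability statements below are uniform in $\omega$ and in $N\ge n$.

*Small bandwidths.* Let $C_1/n\le h_r\le\kappa h_0$, and let $\Pi(h_r,I)$ be the proportion of the values $\hat p(i/N)$ that lie in an interval $I$. If $|I|\le8\sigma_0$, then (A.5) gives

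$$E\,\Pi(h_r,I)\le C(\sqrt\kappa+C_1^{-1/2})\le1/40$$

for small $\kappa$ and large $C_1$.

Group the responses according to dose intervals of length $h_0$. Changing one group changes $\Pi$ by at most $4h_0$. The bounded differences inequality yields $P(\Pi>1/20)\le e^{-c/h_0}$.

By (A.2), $\hat p$ is bounded and has Lipschitz constant $Cn$ in $h_r$. Take a union bound over bandwidths on a grid of mesh $n^{-2}$ and over intervals with end points in $\sigma_0\mathbb Z$ that meet the range of $\hat p$. With probability tending to one, we then have $\Pi(h_r,I)\le1/20$ simultaneously for all the small bandwidths and all $I$ of length $4\sigma_0$.

The measure $d\hat p_I^{-1}$ is an average of translates of the empirical distribution of the $\hat p(i/N)$. On the above event it therefore gives mass at most $1/20$ to $[\alpha_0-2\sigma_0,\alpha_0+2\sigma_0]$, whatever $h_d$ is. Let $F$ be the trapezoidal function supported on this interval and equal to 1 on its middle half. Then $\int_0^1F(p_\omega)\,dx\ge3/20$, and (A.6) gives

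$$\ell(\hat p_I^{-1},p_\omega)\ge c\sigma_0=ch_0^\gamma .$$

*Large bandwidths.* Let $\kappa h_0\le h\le1/2$, where $h=h_r$, and put $g_h(x)=\sum_iw_h(x,x_i)\bar p(x_i)$. Since $\int\varphi=0$ and $f$ is Lipschitz, (A.1) gives

$$\Big|\sum_i\varphi\big((x_i-y_j)/t\big)\Big|\le C(nt^2+1).$$

At most $Ch/t$ of the intervals $[y_j,y_j+t]$ meet $[x-h,x+h]$. On each of them replace $w_h(x,x_i)$ by $w_h(x,y_j)$ and bound the error by (A.2). This yields

$$|E_\omega\hat p(x)-g_h(x)|\le Ca\{t+(nt)^{-1}+t/h\}.$$

Hoeffding's inequality on a grid of polynomial size shows that $\sup_{x,h}|Z(x)|\le\sigma_0\log n$ with probability tending to one. This bound is $o(a)$ because $q>1$. On this event

$$\sup_{x,h}|\hat p(x)-g_h(x)|\le Ca\{\kappa'/\kappa+o(1)\}. \tag{A.20}$$

Let $\mathcal G$ be the family of functions obtained from (2.1) by putting $g_h$ in place of $\hat p$, for $\kappa h_0\le h\le1/2$ and $0<h_d\le1$. It is nonrandom and does not depend on $\omega$. The $L_1(\mathbb R)$ distance between two functions of the form (2.1) is at most the uniform distance between their initial curves plus the difference of their bandwidths $h_d$. So $\mathcal G$ has a $1/n$-net in $L_1$ whose size is polynomial in $n$.

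By the Varshamov–Gilbert bound [Tsybakov (2009), Lemma 2.9], for $m\ge8$ there are at least $2^{m/8}$ sign vectors that differ pairwise in at least $m/8$ places. By (A.9), the corresponding functions $Q_{p_\omega}$ are at least $a\|\varphi\|_1/8$ apart in $L_1(A)$. Since $m$ grows like a power of $n$, they outnumber the points of the net. One of them is therefore at distance at least $a\|\varphi\|_1/16-1/n$ from all of $\mathcal G$.

Fix this $\omega$, with $\kappa'/\kappa$ small. By (A.20), with probability tending to one we have $\int_A|\hat p_I^{-1}-Q_{p_\omega}|\ge ca$ for all the large bandwidths and all $h_d$. Hölder's inequality gives

$$\ell(\hat p_I^{-1},p_\omega)\ge ca^qB^{1-q}\ge ch_0^\gamma .$$

For this curve both bandwidth ranges are covered, and taking expectations completes the proof. $\square$

### 4.6 Proof of the lower bound in Example 3.1

The curve takes values in $[1/4,3/4]$, and it is within $1/n$ of $1/2$ on an interval of length $l=2/\log n$. Put $d=\varepsilon ln^{-2/5}$. Let $F$ be the trapezoidal function that equals 1 on $[\frac12-d,\frac12+d]$ and vanishes outside $[\frac12-2d,\frac12+2d]$.

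For large $n$ we have $\int_0^1F(p)\,dx\ge l$. For a small constant $\varepsilon$, (A.5) gives

$$E\int F\,d\hat p_I^{-1}\le C(\varepsilon l+n^{-2/5})\le l/2 .$$

By (A.6) with $q=2$, the risk is at least $cdl^2\ge cn^{-2/5}(\log n)^{-3}$. $\square$
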